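# A Short Proof of Tight Inapproximability of VC Dimension and Littlestone's Dimension via Random Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manurangsi [Man23] proved that, under randomized Gap-ETH or the Strongish Planted Clique Hypothesis, neither the VC Dimension nor the Littlestone's Dimension of an explicitly given concept class has a polynomial-time $o(\log n)$-approximation. We give a short, self-contained proof. One sampling step, analyzed by two union bounds, builds the concept class directly from a formula or a graph. It replaces the biclique hardness theorem, the disperser lemma, the two graph products and the random-matrix step used in [Man23]. It also recovers the running time lower bounds of that paper.

## 1 Introduction

The VC Dimension [VC71] of a concept class measures how many examples are needed to PAC learn it. Its Littlestone's Dimension [Lit88] is the number of mistakes needed to learn it online. We consider the cost of estimating these numbers when the class is written out as a binary matrix with $n$ entries.

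Both dimensions are at most $\log n$, so a $(\log n)$-approximation is trivial, and both can be computed in time $n^{O(\log n)}$. Papadimitriou and Yannakakis [PY96] and Frances and Litman [FL98] gave evidence that exact computation needs quasi-polynomial time. Manurangsi and Rubinstein [MR17b] extended this to small constant factors. Manurangsi [Man23] then showed that the trivial ratio is optimal in polynomial time.

His proof, the only one we know of, ends with a short reduction from an unbalanced biclique problem. Most of the work lies in the hardness of that problem. From 3SAT, it imports a theorem of Chalermsook et al. [CCK+20], which rests on the biclique counting argument of [Man17]. From Planted Clique, it uses a graph product and a disperser lemma of Manurangsi, Rubinstein and Schramm [MRS21], with a second product for the running time bounds.

**Question 1.** *Is there a short proof of the tight bound that imports none of these results?*

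### 1.1 Our Contributions

We give such a proof of the main theorem of [Man23]. The hypotheses are defined in Section 2.

**Theorem 2** ([Man23, Theorems 3 and 4]). *Assume Gap-ETH or the Strongish Planted Clique Hypothesis. Then neither VC Dimension nor Littlestone's Dimension has a polynomial-time $o(\log n)$-approximation algorithm.*

Recent subexponential algorithms for 3SAT [Ope26, Cla26] refute ETH and Gap-ETH. To our knowledge, the planted clique hypotheses remain open. We make no use of the refutation. Instead we prove two unconditional reductions to the following problem.

**Definition 3** ($g$-Gap VC-Ldim). Given a class $\mathcal C$ as a matrix and a number $t$, distinguish (YES) $\mathrm{VC}(\mathcal C)\ge t$ from (NO) $\mathrm{Ldim}(\mathcal C)<t/g$.

**Theorem 4.** *For $1\le g=o(N)$, Gap 3SAT on $N$ variables reduces to $g$-Gap VC-Ldim in time $2^{O(g^{1/4}N^{3/4})}$.*

**Theorem 5.** *For $1\le g=o(\log^2N)$, Planted Clique on $N$ vertices reduces to $g$-Gap VC-Ldim in time $N^{O(\sqrt g)}$.*

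Theorem 2 follows by taking $g$ large. Other choices of $g$ give Theorems 2 and 5–8 of [Man23], which are the first five rows below. The last row uses a worst-case hypothesis that the new 3SAT algorithms do not contradict.

**Corollary 6.** *Each hypothesis below rules out the stated time and ratio, for both dimensions. Here $\upsilon$ is the constant of Theorem 8, and $\epsilon\in(0,1)$ is any constant.*

| Hypothesis | Time | Ratio |
|---|---|---|
| ETH | $n^{O(1)}$ | $o(\log n/(\log\log n)^{4\upsilon})$ |
| Strongish Planted Clique | $n^{o(\log n)}$ | $O(1)$ |
| Gap-ETH | $n^{o((\log n)^{1/3})}$ | $O(1)$ |
| ETH | $n^{o((\log n)^{1/3}/(\log\log n)^{\upsilon})}$ | $O(1)$ |
| Planted Clique | $n^{O(1)}$ | $O(1)$ |
| Almost-ETH | $n^{O(1)}$ | $(\log n)^{1-\epsilon}$ |

#### 1.1.1 Reduction from Random Sets

Both reductions are instances of one construction. For vertex sets $S,T$ of a graph, write $S\sim T$ if every vertex of $S$ is equal or adjacent to every vertex of $T$. Call the graph *$k$-thin* if $S\sim T$ implies $\min(|S|,|T|)\le k$. For a distribution $\mathcal D$ on vertex sets, let $\mathcal D[L]$ be the probability that a sample is a subset of $L$.

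**Theorem 7.** *Let $G=(V,E)$ be a graph, $\mathcal D$ a distribution on subsets of $V$, $a\in(0,1]$, and $t\ge10$ an integer. From at most $4^t/a$ samples of $\mathcal D$ one can build, in time $\mathrm{poly}(|V|,4^t/a)$, a class $\mathcal C$ with the following properties.*

- *(Completeness) If $\mathcal D[L]\ge a$ for some clique $L$, then $\mathrm{VC}(\mathcal C)\ge t$ with probability at least $0.9$.*
- *(Soundness) Let $k\le |V|$ and $h\ge\max\{t,\log\binom{|V|}{k}\}$. If $G$ is $k$-thin and $\mathcal D[L]\le 8^{-t}a$ for every $k$-set $L$, then $\mathrm{Ldim}(\mathcal C)<6h/t$ with probability at least $0.9$.*

In particular, $t=\lceil\sqrt{6gh}\,\rceil$ gives gap $g$.

Several ideas here come from earlier work.

- Sampling vertex sets is the randomized graph product of Berman and Schnitger [BS92], and our soundness union bound is the usual one for random dispersers (cf. [Zuc96]). Such sampling was applied to bicliques in [CCK+20, MRS21].
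- Bounding Littlestone's Dimension by excluding bicliques, and creating a shattered set by erasing ones, are the ideas of [Man23]. Concepts indexed by subsets of blocks appear in [MR17b].
- It was shown in [Man17] that the two sides of a biclique use at most $2N$ literals in total, and that forbidden pairs of literals give a birthday-type saving.

The simplification comes from three changes. First, we sample in labelled batches, so the shattering pattern is fixed in advance and no second round of randomness is needed. Second, we examine only the smaller side of a biclique. Third, we put the clauses into the distribution instead of the graph. One maximal family of pairs then replaces the three-case analysis and the sampling inequality of [Man17] (Lemma 9 and Proposition 10 in its revision [Man26]).

### Organization

Section 2 fixes definitions, and Section 3 proves Theorem 7. Sections 4 and 5 apply it to 3SAT and to Planted Clique. Section 6 discusses what remains open.

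## 2 Preliminaries

Logarithms are to base 2, algorithms may be randomized with bounded error, and $N$ is sufficiently large. An $\alpha(n)$-approximation outputs a number in $[\mathrm{OPT}/\alpha(n),\mathrm{OPT}]$. As in [Man23], ratios and time bounds are taken to be non-decreasing, and a reduction may evaluate the ratio to set its parameters.

### 2.1 VC Dimension and Littlestone's Dimension

A concept class $\mathcal C$ is a set of functions from a finite set of *points* to $\{0,1\}$. A set of points is *shattered* if each of its labellings agrees with some concept. The largest size of a shattered set is $\mathrm{VC}(\mathcal C)$.

An online learner receives distinct points one at a time. It deterministically predicts each label and then sees the true one. The labels come from an unknown concept of $\mathcal C$. The least worst-case number of mistakes of any learner is $\mathrm{Ldim}(\mathcal C)$. On a shattered set every prediction can be contradicted, so $\mathrm{VC}(\mathcal C)\le\mathrm{Ldim}(\mathcal C)$.

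### 2.2 Gap Problems

Since $\mathrm{VC}\le\mathrm{Ldim}$, a $g$-approximation of either dimension solves $g$-Gap VC-Ldim: answer YES exactly when the estimate is at least $t/g$. Our reductions are randomized and preserve the answer with probability at least $0.9-o(1)$.

### 2.3 Exponential Time Hypotheses

*Gap 3SAT* depends on constants $\Delta,\mu>0$. Its input is a 3CNF formula on $N$ variables, each occurring in at least one and at most $\Delta$ clauses. In the YES case the formula is satisfiable. In the NO case every assignment violates more than a $\mu$ fraction of the clauses, hence more than $\mu N/3$ clauses.

*Gap-ETH* [Din16, MR17a] asserts that, for some $\Delta$ and $\mu$, this problem has no $2^{o(N)}$-time algorithm.

The rest of this subsection is needed only for Corollary 6. *ETH* asserts that 3SAT with $m$ clauses has no $2^{o(m)}$-time algorithm. *Almost-ETH* [Man26] excludes time $O(2^{m^{1-\gamma}})$ for every $\gamma>0$. Both are equivalent to their versions stated in terms of variables [IPZ01, MIT26].

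**Theorem 8** ([Din07]). *For some constants $\Delta,\mu,\upsilon>0$, 3SAT with $m$ clauses reduces in polynomial time to Gap 3SAT with $N=O(m(\log m)^\upsilon)$ variables.*

### 2.4 Planted Clique Hypotheses

*Planted Clique* depends on a constant $\delta\in(0,1)$. In the NO case the input is drawn from $\mathcal G(N,1/2)$. In the YES case a clique on $\lceil N^\delta\rceil$ random vertices is added. An algorithm must be correct with probability at least $2/3$ in each case. (Another constant edge density would only change the constant in $s$ in Section 5.)

The *Planted Clique Hypothesis* [Jer92] asserts that, for some $\delta$, no polynomial-time algorithm does this. The *Strongish* version [MRS21] excludes time $N^{o(\log N)}$.

## 3 Reducing Random Sets to VC/Littlestone's Dimension

We start from the matrix of all $2^t$ subsets of $[t]$ and replace each row and each column by a batch of random sets. The batches are large enough that a clique with $\mathcal D[L]\ge a$ contains a set from each of them. They are small enough that, in the NO case, no $k$-set contains many samples.

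### 3.1 A Helpful Lemma

We need only a weak form of [Man23, Lemma 21], which requires no halving argument.

**Lemma 9.** *If no $r$ concepts of $\mathcal C$ are all equal to $1$ on a common set of $r$ points, then $\mathrm{Ldim}(\mathcal C)<2r$.*

*Proof.* Predict $0$ until $r$ mistakes have occurred. These $r$ points have label $1$, so fewer than $r$ concepts remain consistent. From then on, follow any consistent concept. Each further mistake eliminates one of them. ∎

### 3.2 The Reduction

*Proof of Theorem 7.* Let $M=\lceil t/a\rceil$. Draw all of the following sets independently from $\mathcal D$.

- For each $i\in[t]$, draw a batch of $M$ sets. Each draw $S$ gives a separate point $(i,S)$.
- For each $I\subseteq[t]$, draw a batch of $M$ sets. Each draw $T$ gives a concept $c_{I,T}$, defined by
$$c_{I,T}(i,S)=1\iff i\in I\ \text{ and }\ S\sim T.$$

The number of draws is $(t+2^t)M\le 4t\,2^t/a\le 4^t/a$.

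**(Completeness)** A given batch contains no subset of the clique $L$ with probability at most $(1-a)^M\le e^{-t}$. Since $(t+2^t)e^{-t}<0.1$, with probability at least $0.9$ we can choose a subset of $L$ from every batch. Any two chosen sets satisfy $S\sim T$. So the chosen concept of batch $I$ is $1$ on the chosen point of batch $i$ exactly when $i\in I$. The $t$ chosen points are shattered.

**(Soundness)** Let $r=\lceil 2h/t\rceil\le 3h/t$. The probability that some $k$-set contains $r$ of the draws is at most
$$\binom{|V|}{k}\left(\frac{4^t}{a}\right)^{r}\left(8^{-t}a\right)^{r}\le 2^{h-tr}\le2^{-h}<0.1.$$
Assume this does not happen. Suppose $r$ concepts were all $1$ on $r$ points. Let $U$ be the union of the sets of these points, and $W$ the union of the sets of these concepts. Then $U\sim W$, so one of $U,W$ lies in a $k$-set. That $k$-set contains $r$ draws, a contradiction. Lemma 9 now gives $\mathrm{Ldim}(\mathcal C)<2r\le 6h/t$. ∎

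## 4 Hardness from Gap 3SAT

### 4.1 Proof of Theorem 4

Let $V$ be the set of $2N$ literals, and join every two literals that are not complementary. If $S\sim T$, then $S$ is disjoint from the set of negations of $T$, so $|S|+|T|\le2N$. Thus the graph is $N$-thin.

Write each clause as a *rule* $u\wedge v\to w$, where $u,v,w$ are literals, not necessarily distinct. Add the rules $x\wedge\neg x\to w$ for all variables $x$ and literals $w$. To sample from $\mathcal D$, put each literal in a set $R$ independently with probability $p$, and output
$$S=R\ \cup\ \{w:\ u\wedge v\to w\text{ is a rule with }u,v\in R\}.$$

Let $\eta=\mu/(6\Delta)$. We apply Theorem 7 with
$$k=N,\qquad h=2N,\qquad t=\lceil\sqrt{6gh}\,\rceil,\qquad a=(1-p)^N,$$
where $p$ is the least integer power of $2$ with $\eta p^2N\ge3t$. Since $1\le g=o(N)$, we have $10\le t\le h$ and $p=O((g/N)^{1/4})=o(1)$. The running time is $2^{O(t+pN)}=2^{O(g^{1/4}N^{3/4})}$.

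**(Completeness)** The true literals of a satisfying assignment form a clique $L$ of size $N$ that is closed under the rules. Hence $R\subseteq L$ implies $S\subseteq L$, and $\mathcal D[L]\ge(1-p)^N=a$.

**(Soundness)** Let $L$ be any set of $N$ literals. Call a pair $\{u,v\}\subseteq L$, possibly with $u=v$, *bad* if some rule $u\wedge v\to w$ has $w\notin L$. The complementary pairs inside $L$ are bad and pairwise disjoint. Extend them to a maximal family of disjoint bad pairs, and let $j$ be its size.

Let $L'$ be the part of $L$ outside this family. No literal of $L'$ has its negation in $L$. So making $L'$ true is a partial assignment that leaves at most $2j$ variables unset. It falsifies no clause $u\wedge v\to w$. Otherwise $u,v,\neg w\in L'$, so $w\notin L$, and $\{u,v\}$ could be added to the family. Any completion of $L'$ therefore violates at most $2j\Delta$ clauses. In the NO case this forces $2j\Delta>\mu N/3$, that is, $j>\eta N$.

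If $S\subseteq L$, then $R$ avoids the $N$ literals outside $L$ and contains none of the $j$ pairs as a subset. These conditions involve disjoint sets of literals, so they are independent. Hence
$$\mathcal D[L]\le(1-p)^N(1-p^2)^{j}\le a\,e^{-\eta p^2N}\le 8^{-t}a.\qquad∎$$

### 4.2 Gap-ETH-Hardness

*Proof of Theorem 2 under Gap-ETH.* Suppose there is a polynomial-time $\alpha(n)$-approximation with $\alpha(n)=o(\log n)$. Apply Theorem 4 with $g=\alpha(2^N)=o(N)$. The reduction takes time $2^{o(N)}$, so its output has size $n\le2^N$ and $\alpha(n)\le g$. The approximation therefore solves Gap 3SAT in total time $2^{o(N)}$. ∎

*Proof of Corollary 6, third row.* For constant $g$, Theorem 4 gives $\log n=O(N^{3/4})$. Hence $n^{o((\log n)^{1/3})}\le2^{o(N)}$. ∎

### 4.3 ETH- and Almost-ETH-Hardness

*Proof of Corollary 6, first, fourth and last rows.* Apply Theorem 8 and then Theorem 4.

For the first row, take $g=\alpha(2^N)=o(N/(\log N)^{4\upsilon})$, where $\alpha$ is the assumed ratio. For the fourth, take $g$ constant, so that $\log n=O(N^{3/4})$. In both cases 3SAT is decided in time $2^{o(N/(\log N)^\upsilon)}\le2^{o(m)}$.

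For the last row, take $g=N^{1-\epsilon}$. Then 3SAT is decided in time $2^{O(N^{1-\epsilon/4})}=O(2^{m^{1-\epsilon/5}})$. ∎

## 5 Hardness from Planted Clique Hypotheses

### 5.1 Proof of Theorem 5

Let $G$ be the input graph. A sample of $\mathcal D$ is the set formed by $\ell$ independent uniform vertices, so $\mathcal D[L]=(|L|/N)^\ell$. Let $s=\lceil3\log N\rceil$. We apply Theorem 7 with
$$k=2s,\qquad h=k\log N,\qquad t=\lceil\sqrt{6gh}\,\rceil,\qquad a=N^{-(1-\delta)\ell},$$
where $\ell=\lceil 6t/(\delta\log N)\rceil=O(\sqrt g)$. Since $1\le g=o(\log^2N)$, we have $10\le t\le h$. The running time is $\mathrm{poly}(N,4^t/a)=N^{O(\sqrt g)}$.

**(Completeness)** The planted clique $L$ has $\mathcal D[L]\ge(N^\delta/N)^\ell=a$.

**(Soundness)** If $S\sim T$ and $|S|,|T|>2s$, then $S$ and $T$ contain disjoint $s$-sets with all $s^2$ edges between them. In $\mathcal G(N,1/2)$, such sets exist with probability at most $N^{2s}2^{-s^2}\le N^{-s}$. So $G$ is $k$-thin with probability $1-o(1)$. Since $k\le N^{\delta/2}$, every $k$-set $L$ satisfies
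$$\mathcal D[L]\le N^{-\delta\ell/2}\,a\le8^{-t}a.\qquad∎$$

### 5.2 Proofs of Theorem 2 and Corollary 6

*Proof of Theorem 2 under the Strongish Planted Clique Hypothesis.* Suppose there is a polynomial-time $\alpha(n)$-approximation with $\alpha(n)=o(\log n)$. Apply Theorem 5 with $g=\alpha(N^{\log N})=o(\log^2N)$. The reduction takes time $N^{o(\log N)}$, so $n\le N^{\log N}$ and $\alpha(n)\le g$. The approximation therefore solves Planted Clique in total time $N^{o(\log N)}$. ∎

*Proof of Corollary 6, second and fifth rows.* For constant $g$, the reduction of Theorem 5 takes polynomial time. Running times $n^{o(\log n)}$ and $n^{O(1)}$ thus become $N^{o(\log N)}$ and $N^{O(1)}$. ∎

## 6 Conclusion and Discussion

Both halves of Theorem 2 follow from Theorem 7. For 3SAT the graph is fixed and the instance determines the distribution. For Planted Clique the distribution is fixed and the instance is the graph.

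We have not improved the exponent $1/3$ in the worst-case running time bounds. It arises because the class has size $2^{O(pN)}$, while bad pairs save only a factor $2^{-\Omega(p^2N)}$. A distribution with saving $2^{-\Omega(pN)}$ would give a constant gap at size $2^{O(\sqrt N)}$, and hence exponent $1$. It would also be interesting to obtain the full $o(\log n)$ bound from a standard worst-case hypothesis that is still open, such as $\mathrm{FPT}\ne\mathrm{W}[1]$.

## A The Unbalanced Biclique Reduction

Our proof bypasses the intermediate reduction [Man23, Theorem 12]. For comparison we record it in the form proved there. The construction and argument are Manurangsi's, only condensed, and nothing above depends on them.

**Proposition 10.** *Let $H=(A,B,F)$ be a bipartite graph. Form a class $\mathcal C$ with points $A$ and concepts indexed by $B$ by keeping each $1$ of the adjacency matrix independently with probability $1/2$.*

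- *If $d\ge4$ and some $d$ vertices of $A$ have $2^d$ common neighbours, then $\mathrm{VC}(\mathcal C)\ge d/2$ with probability at least $2/3$.*
- *If no $r$ vertices of $A$ have $2^r$ common neighbours, then $\mathrm{Ldim}(\mathcal C)<2r$.*

*Proof.* **(Completeness)** Fix $s=\lceil d/2\rceil$ of the $d$ vertices, and let $y=2^{d-s}\ge4$. The $2^d$ common neighbours label them independently and uniformly. Some labelling is missed with probability at most $2^s(1-2^{-s})^{2^d}\le2ye^{-y}<1/3$.

**(Soundness)** Predict $0$ until $r$ mistakes have occurred. Fewer than $2^r$ concepts remain consistent. From then on, follow the majority of the consistent concepts. Each mistake at least halves their number, so fewer than $r$ more mistakes occur. ∎
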